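# Uniformity testing with finite memory: tight bounds from a horizon-free sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state machine reads an endless stream of independent samples from a distribution $p$ on $[n]$. It must indicate whether $p$ is uniform or $\varepsilon$-far from uniform. Berg, Ordentlich and Shayevitz (COLT 2022) showed that $\Omega(n+1/\varepsilon)$ states are necessary and that $O(n\log n/\varepsilon)$ suffice, and left the gap open. Lower bounds are difficult here because the streams generated by any two distinct distributions are mutually singular.

We show that the answer is $\Theta(n+\sqrt n/\varepsilon)$, so that neither bound is tight, and we determine the dependence on the error probability. The lower bound is in the spirit of the "beyond path-space" analysis of diffusion samplers due to Giapitzakis, Moitra, Risteski and Rohatgi. It rests on a general fact about $S$-state Markov chains: on a subspace of perturbations of codimension at most $2k$, the stationary log-odds of any given event have curvature $O(S^2/k^2)$, however slowly the chain mixes.

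For fixed error probability, we also show that $O(n+\sqrt n/\varepsilon)$ states suffice for a deterministic machine, and for testing whether two unknown distributions are equal.

## 1 Introduction

A statistical procedure that runs for a long time may have far more data than it can store. Its accuracy is then limited by memory. The classical model of this regime, studied by Hellman and Cover [HC70], is a machine with $S$ states that applies one fixed, possibly randomized, update rule to each new sample. Every state carries a decision, and the machine is judged by how often that decision is correct in the long run.

The state of such a machine is a Markov chain whose transition probabilities depend on the data distribution. A small change in that distribution perturbs every step, and the designer wants these perturbations to *accumulate*. A lower bound must limit this accumulation over an infinite horizon. This paper does so for *uniformity testing*, a basic problem in distribution testing.

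### 1.1 Background and main questions

Let $u$ be the uniform distribution on $[n]$. Write $S^\star(n,\varepsilon,\delta)$ for the least number of states needed to distinguish $p=u$ from $\mathrm{TV}(p,u)\ge\varepsilon$ with long-run error at most $\delta$ (Definition 2.1). For fixed $\delta$, Berg, Ordentlich and Shayevitz [BOS22] proved

$$
n+\frac1\varepsilon\ \lesssim\ S^\star\ \lesssim\ \frac{n\log n}{\varepsilon}. \tag{1.1}
$$

We know of no later improvement to either side.

The two terms of the lower bound have separate explanations.

1. **Few directions.** A machine with far fewer than $n$ states has exactly the same stationary law under $u$ as under some distant $p$.
2. **Limited amplification.** A machine with far fewer than $1/\varepsilon$ states cannot amplify a bias of size $\varepsilon$, even in one known direction.

Neither argument applies once $S$ is much larger than both $n$ and $1/\varepsilon$. This leaves two questions.

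**Question I.** Do the costs of a large alphabet and of a small distance add, multiply, or combine in another way?

**Question II.** How sensitive can an $S$-state chain be to *many* perturbations at once?

Comparing the laws of the streams does not help. If each $p_i$ is within a factor $1\pm\varepsilon$ of $1/n$, then Pinsker's inequality bounds the advantage after $T$ samples by $\varepsilon\sqrt T$. This *path-space* bound is vacuous as $T\to\infty$.

### 1.2 Our contributions

Our main result answers Question I. Put $\Delta:=\log\frac{1-\delta}{\delta}$.

**Theorem 1.1** (see Theorems B.1 and C.1). *For all $n\ge8$, $0<\varepsilon\le1/8$ and $0<\delta<1/2$,*

$$
S^\star(n,\varepsilon,\delta)\ \asymp\ n+\frac{\sqrt{n\Delta}+\Delta}{\varepsilon},
$$

*with absolute implied constants.*

For example, when $\varepsilon=1/n$ and $\delta$ is fixed, (1.1) places $S^\star$ between $n$ and $n^2\log n$. The true order is $n^{3/2}$.

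**Remark 1.2** (On the number of samples). The model does not charge for samples, and our testers use this freedom. They need a number of samples exponential in $n$ to approach their limiting behavior.

The lower bound follows from an answer to Question II. Let $\Lambda$ be the stationary log-odds of acceptance. Perturbing $p$ *in direction* $v\in\mathbb R^n$ means reweighting each $p_i$ by $1+\tau v_i$.

**Theorem 1.3** (Informal; see Theorem A.1). *Fix an irreducible $S$-state machine, a distribution $p$ of full support, and an integer $k\ge1$. For all $v$ in some subspace of codimension at most $2k$,*

$$
\left|\frac{d^2\Lambda}{d\tau^2}\Big|_{\tau=0}\right|\le\frac{8S^2}{k^2}\,\|v\|_2^2 .
$$

The theorem assumes neither reversibility nor any bound on the mixing time.

**Extensions.** For fixed $\delta$, the upper bound holds for weaker machines and for a harder problem.

**Proposition 1.4** (Informal; see Propositions D.1 and D.2). *For fixed $\delta$, a deterministic machine with $O(n+\sqrt n/\varepsilon)$ states can test uniformity. A randomized machine with $O(n+\sqrt n/\varepsilon)$ states can test whether two unknown distributions on $[n]$ are equal or $\varepsilon$-far.*

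Both bounds are optimal by Theorem 1.1. In particular, closeness testing needs no more states than uniformity testing, up to a constant factor, although it can need polynomially more samples [CDVV14].

**High-level intuition for proofs.** Giapitzakis, Moitra, Risteski and Rohatgi [GMRR26] face the same $\varepsilon\sqrt T$ obstacle when bounding the effect of score errors on a diffusion sampler. We follow them in seeking a horizon-free bound, and our proof resembles theirs in three ways.

- *Follow one statistic.* Its response to local errors can be written through an adjoint equation for the unperturbed process.
- *Change the clock.* They charge sensitivity to the remaining posterior variance, a budget that does not grow with the horizon. We charge it to the number of *distinct* states visited by the time-reversed chain.
- *Set aside the slow modes.* For a mixture, they show that statistics balanced across the components are stable. We call a perturbation balanced if, to first order, it preserves the stationary weights of $k$ chosen states.

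Their estimates rely on Poincaré-type inequalities, which an arbitrary machine need not satisfy with any useful constant. Our main observation is that choosing the $k$ states *at random* removes the need for such an assumption. Every irreducible chain meets a random $k$-set after visiting at most $S/k$ distinct states on average.

### 1.3 Related work

**Inference with finite memory.** Hellman and Cover [HC70] solved the case of two simple hypotheses. Our testers use their birth–death chains and their device of holding a decision for a long time. Leighton and Rivest [LR86] treated the estimation of a coin's bias. The closest work is [BOS22], to which the $\Omega(n)$ term of our lower bound is due. See [BOS24] for a survey.

**Testing with few samples.** For $\delta\le1/3$, the sample complexity of uniformity testing is $\Theta((\sqrt{n\Delta}+\Delta)/\varepsilon^2)$ [Pan08, DGPP18]. So the second term in Theorem 1.1 is $\varepsilon$ times the sample complexity. Tradeoffs between samples and memory [DGKR19, CY24] concern finite streams, and do not determine $S^\star$.

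**Sensitivity of Markov chains.** Formulas for the derivatives of a stationary law go back to Schweitzer [Sch68]. First-order bounds that depend only on the number of states are also classical [HC70, O'C93], and Corollary A.5 below is one of them. Theorem 1.3 is a second-order bound that improves as directions are discarded.

**Other techniques.** Mignon and Ressayre [MR04] bounded determinantal complexity through the rank of a Hessian. Theorem 1.3 is in a similar spirit, with eigenvalue decay in place of rank. Hitting long paths with a random set is a standard algorithmic device [UY91]. Moving inside a subspace until most coordinates reach the boundary of a cube comes from discrepancy theory [BF81, LM15].

### 1.4 Outline

Section 2 defines the model. Sections 3 and 4 explain the lower and upper bounds, and Section 5 lists some remaining questions. The complete proofs follow. Appendix A proves Theorem 1.3, Appendices B and C prove the two halves of Theorem 1.1, and Appendix D proves Proposition 1.4.

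## 2 Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. Logarithms are natural unless a base is shown. Measures are row vectors and functions are column vectors.

### 2.1 Setting: finite-memory testers

A *machine* consists of a set of $S$ states, an initial state $s_0$, a set $A$ of accepting states, and stochastic $S\times S$ matrices $K_1,\dots,K_n$. On reading symbol $i$, it moves according to $K_i$. Under independent samples from $p$, its transition matrix is $K_p:=\sum_ip_iK_i$. Its long-run acceptance probability is

$$
a(p):=\lim_{T\to\infty}\frac1T\sum_{t<T}K_p^t(s_0,A).
$$

This limit exists for every finite chain.

**Definition 2.1.** A machine is an $(\varepsilon,\delta)$-*tester* if $a(u)\ge1-\delta$, and $a(p)\le\delta$ whenever $\mathrm{TV}(p,u)\ge\varepsilon$. The least number of states of such a machine is $S^\star(n,\varepsilon,\delta)$.

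In terms of the log-odds $\Lambda:=\log\frac a{1-a}$, a tester has $\Lambda(u)\ge\Delta$, and $\Lambda(p)\le-\Delta$ for all far $p$. A machine is *deterministic* if every $K_i$ has entries in $\{0,1\}$.

### 2.2 Perturbations and the adjoint equation

Call a machine *irreducible* if $K_u$ is irreducible and $A$ is neither empty nor the whole state set. For such a machine and $x\in(0,\infty)^n$, define

$$
Q_i:=x_i(K_i-I),\qquad Q:=\sum_iQ_i,\qquad Q_v:=\sum_iv_iQ_i\quad(v\in\mathbb R^n).
$$

Then $Q$ generates an irreducible continuous-time chain $(Z_t)$. Its stationary law $\pi$ is that of $K_p$ with $p=x/\|x\|_1$, and is a smooth function of $x$. We therefore regard $a=\pi(A)$ and $\Lambda$ as smooth functions of $x$.

Replacing each $x_i$ by $x_i(1+\tau v_i)$ changes the generator to $Q+\tau Q_v$. Dots denote derivatives in $\tau$ at $\tau=0$. Thus $\dot\pi$ and $\dot a$ are linear in $v$, and $\ddot\Lambda$ is a quadratic form in $v$.

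Let $h$ solve the *adjoint equation*

$$
-Qh=\mathbf 1_A-a. \tag{2.1}
$$

One solution is $h=\int_0^\infty(f_t-a)\,dt$, where $f_t(s):=\mathbb P_s(Z_t\in A)$. These $f_t$ correspond to the posterior statistics of [GMRR26].

### 2.3 Additional conventions

For a function $\varphi$ on the states, put

$$
|\nabla\varphi|(s):=\sum_{t\ne s}Q(s,t)\,|\varphi(t)-\varphi(s)|.
$$

The triangle inequality gives

$$
\sum_i|Q_i\varphi(s)|\le|\nabla\varphi|(s). \tag{2.2}
$$

For a nonempty set $H$ of states, let $\sigma_H\ge0$ be its hitting time. Let $G_H(s,y)$ be the expected time spent at $y$ before $\sigma_H$, starting from $s$. On $H^c\times H^c$, the matrix $G_H$ is the inverse of the restriction of $-Q$. It vanishes elsewhere.

A star marks the time-reversed chain, whose generator is $Q^*(t,s):=\pi(s)Q(s,t)/\pi(t)$. Our clock is

$$
N_H(y):=\sum_s\mathbb P^*_y(\sigma_{\{s\}}\le\sigma_H).
$$

This is the expected number of distinct states that the reversed chain visits, starting from $y$, up to and including its arrival in $H$.

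## 3 Technical overview I: the lower bound

**The adjoint method.** Differentiating the stationarity equation gives

$$
\dot a=\pi Q_vh,\qquad \ddot a=2\,\dot\pi Q_vh.
$$

Each state contributes at most $2\|v\|_\infty$ to $\dot\Lambda$, however often it is visited (Lemma A.4). This yields the classical bound $|\dot\Lambda|\le2S\|v\|_\infty$.

However, a tester needs $\Lambda$ to fall in *every* direction away from $u$, and a linear function cannot do that. The relevant resource is curvature. Applying the first-order estimate to both $\dot\pi$ and $h$ only bounds the curvature by $O(S^2\|v\|_\infty^2)$, which gives $S\gtrsim1/\varepsilon$ again.

**Balanced perturbations.** Suppose that $\dot\pi$ vanishes on a set $H$ of $k$ states. This costs $k$ linear constraints on $v$. In return we get $\dot\pi=\pi Q_vG_H$, so an error stops mattering once the chain reaches $H$.

The relative change in $\pi(y)$ then depends only on what has happened since the last visit to $H$. Lemma A.6 bounds it in terms of $N_H(y)$, with no dependence on the elapsed time. For a random $H$, the mean of $N_H(y)$ is at most $S/k$.

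So on balanced directions with $\dot a=0$, the form $\ddot\Lambda$ is given by a matrix whose entries have total absolute value $O(S^2/k)$. Discarding its $k$ largest eigenvalues in absolute value leaves operator norm $O(S^2/k^2)$.

**From curvature to a hard distribution.** The good subspace depends on the base point, so we cannot simply move along a line. Instead we maximize $\Lambda(\mathbf 1+z)+\lambda\|z\|_2^2$ over zero-sum vectors $z\in[-4\varepsilon,4\varepsilon]^n$, with $\lambda\asymp S^2/n^2$.

At a maximizer, at least half of the coordinates lie on the boundary. Otherwise Theorem 1.3 supplies a feasible direction of strict convexity. The maximizer thus defines a distribution that is $\varepsilon$-far from uniform. Its log-odds are below $\Lambda(u)$ by at most $O(\lambda n\varepsilon^2)=O(S^2\varepsilon^2/n)$.

## 4 Technical overview II: the testers

**A warm-up.** The probability that $n$ consecutive samples read $1,2,\dots,n$ is

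$$
\prod_ip_i=n^{-n}e^{-n\,\mathsf{KL}(u\|p)}\le n^{-n}e^{-2n\,\mathrm{TV}(p,u)^2}.
$$

This event is rare, but a machine can compensate by accepting for a very long time whenever it occurs. For fixed $\delta$, this gives a tester with $O(n)$ states once $\varepsilon$ is a large multiple of $1/\sqrt n$.

**Amplifying each coordinate.** For smaller $\varepsilon$, let $x_i:=np_i$. Run a walk on $\{-L,\dots,L\}$ from $0$, whose upward and downward step probabilities have ratio $x_i$. Do this twice, and require one exit at the top followed by one at the bottom. The probability of success is

$$
\frac{x_i^L}{(1+x_i^L)^2}=\frac1{4\cosh^2(\frac L2\log x_i)}.
$$

Its logarithm has curvature of order $L^2$ at $x_i=1$, and it costs $O(L)$ states. Requiring success for every $i$ gives a gap of order $nL^2\varepsilon^2$ in log-probability when $L\varepsilon\le1$. Since $S\asymp nL$, the gap is $S^2\varepsilon^2/n$, which matches the lower bound.

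## 5 Conclusion

We have determined the number of states needed for uniformity testing, up to a constant factor in all three parameters. The lower bound comes from a second-order sensitivity estimate that holds for every irreducible finite chain.

Two questions remain. First, can $O(n+\sqrt n/\varepsilon)$ states be combined with convergence after polynomially many samples? Second, what is the memory complexity of entropy estimation, where the known bounds also leave a polynomial gap [BOS25]? Our argument does not close that gap.

**AI methodology.** This paper, including its proofs, was produced by an AI model.

## Appendix A Curvature of stationary probabilities via the adjoint method

Throughout this appendix, fix an irreducible $S$-state machine and a point $x\in(0,\infty)^n$. We use the notation of Section 2.

**Theorem A.1.** *For every integer $k\ge1$, there is a subspace $V\subseteq\mathbb R^n$ of codimension at most $2k$ such that*

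$$
|\ddot\Lambda|\le\frac{8S^2}{k^2}\|v\|_2^2\qquad\text{for all }v\in V.
$$

### A.1 First-order sensitivity

**Lemma A.2** (Adjoint identities). *We have $\dot\pi Q=-\pi Q_v$, $\ \dot a=\pi Q_vh$, and $\ddot a=2\dot\pi Q_vh$.*

*Proof.* Differentiating $\pi_\tau(Q+\tau Q_v)=0$ once and twice gives $\dot\pi Q=-\pi Q_v$ and $\ddot\pi Q=-2\dot\pi Q_v$. Both $\dot\pi$ and $\ddot\pi$ have total mass zero. So (2.1) gives $\dot a=-\dot\pi Qh$ and $\ddot a=-\ddot\pi Qh$, and the claims follow. ∎

The next identity is the standard last-exit decomposition.

**Lemma A.3.** *Let $B$ be a set of states, $s\in B$ and $y\notin B$. Then*

$$
\pi(s)\sum_{t\ne s}Q(s,t)G_B(t,y)=\pi(y)\,\mathbb P_y^*(Z_{\sigma_B}=s).
$$

*Proof.* Inverting the restrictions of $-Q$ and $-Q^*$ to $B^c$ shows that $\pi(t)G_B(t,y)=\pi(y)G^*_B(y,t)$. The left side therefore equals $\pi(y)\sum_{t\notin B}G_B^*(y,t)Q^*(t,s)$. This sum is the probability that the reversed chain from $y$ enters $B$ at $s$. ∎

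**Lemma A.4** (Sensitivity at one state). *For every state $s$, $\ \pi(s)|\nabla h|(s)\le2a(1-a)$.*

*Proof.* The function $h-h(s)$ vanishes at $s$ and solves (2.1). Hence

$$
h(t)-h(s)=\sum_{y\ne s}G_{\{s\}}(t,y)\,(\mathbf 1_A(y)-a).
$$

By the triangle inequality and Lemma A.3 with $B=\{s\}$,

$$
\pi(s)|\nabla h|(s)\le\sum_{y\ne s}\pi(y)\,|\mathbf 1_A(y)-a|\le2a(1-a).\qquad∎
$$

**Corollary A.5.** *For all $x,x'\in(0,\infty)^n$, $\ |\Lambda(x)-\Lambda(x')|\le2S\max_i|\log(x_i/x_i')|$.*

*Proof.* Lemma A.2, (2.2) and Lemma A.4 give $|\dot\Lambda|=|\dot a|/(a(1-a))\le2S\|v\|_\infty$ at every base point. Integrate along the segment from $\log x$ to $\log x'$. ∎

### A.2 Changing the clock

**Lemma A.6.** *For every nonempty set $H$ of states and every state $y$,*

$$
\sum_i\big|(\pi Q_iG_H)(y)\big|\le2\pi(y)N_H(y).
$$

*Proof.* If $y\in H$, the left side is zero. Otherwise put $\varphi:=G_H(\cdot,y)$. By (2.2), it suffices to prove for each state $s$ that

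$$
\pi(s)|\nabla\varphi|(s)\le2\pi(y)\,\mathbb P^*_y(\sigma_{\{s\}}\le\sigma_H). \tag{A.1}
$$

Let $g_\pm:=\sum_{t\ne s}Q(s,t)(\varphi(t)-\varphi(s))_\pm$. Then $|\nabla\varphi|(s)=g_++g_-$ and $Q\varphi(s)=g_+-g_-$.

Put $B:=H\cup\{s\}$. The function $\varphi$ is nonnegative and vanishes on $H$. So the strong Markov property at $\sigma_B$ gives $\varphi(t)\le G_B(t,y)+\varphi(s)$ for all $t$. Therefore

$$
g_+\le\sum_{t\ne s}Q(s,t)G_B(t,y). \tag{A.2}
$$

First suppose that $s=y$. Then $G_B(\cdot,y)=0$, so $g_+=0$. Since $Q\varphi(y)=-1$, we have $g_-=1$. The probability in (A.1) equals $1$, so (A.1) holds.

Now suppose that $s\ne y$. If $s\in H$, then $\varphi(s)=0$ and so $g_-=0$. If $s\notin H$, then $Q\varphi(s)=0$ and so $g_-=g_+$. In both cases $|\nabla\varphi|(s)\le2g_+$. The events $\{Z_{\sigma_B}=s\}$ and $\{\sigma_{\{s\}}\le\sigma_H\}$ coincide, so (A.2) and Lemma A.3 give (A.1). ∎

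**Lemma A.7.** *For $1\le k\le S$, there is a set $H$ of $k$ states with $\sum_yN_H(y)\le S^2/k$.*

*Proof.* Choose $H$ uniformly among the $k$-subsets, independently of the chain. The reversed chain from $y$ visits every state almost surely. List the states in order of first visit, starting with $y$. The number of states $s$ with $\sigma_{\{s\}}\le\sigma_H$ is the position of the first member of $H$ in this list.

Given the list, that position is the minimum of a uniform $k$-subset of $[S]$. Its mean is $(S+1)/(k+1)\le S/k$. Summing over $y$ gives $\mathbb E_H\sum_yN_H(y)\le S^2/k$. ∎

### A.3 Proof of Theorem A.1

If $k\ge S$, take $V:=\{v:\dot\pi=0\}$, which has codimension at most $S$. On $V$ we have $\dot a=0$, and $\ddot a=0$ by Lemma A.2. Hence $\ddot\Lambda=0$.

Otherwise take $H$ from Lemma A.7, and let

$$
V_0:=\{v:\ \dot\pi(s)=0\text{ for all }s\in H,\ \text{ and }\dot a=0\}.
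$$

This subspace has codimension at most $k+1$. Fix $v\in V_0$.

For $y\notin H$, the function $-QG_H(\cdot,y)$ agrees with $\mathbf 1_{\{y\}}$ outside $H$, and $\dot\pi$ vanishes on $H$. So by Lemma A.2,

$$
\dot\pi(y)=-(\dot\pi QG_H)(y)=(\pi Q_vG_H)(y).
$$

The same identity holds for $y\in H$, where both sides are zero.

Since $\dot a=0$, we have $\ddot\Lambda=\ddot a/(a(1-a))$. Lemma A.2 now gives $\ddot\Lambda=v^\top Mv$, where

$$
M_{ij}:=\frac2{a(1-a)}\sum_y(\pi Q_iG_H)(y)\,(Q_jh)(y).
$$

By Lemma A.6 and (2.2), followed by Lemmas A.4 and A.7,

$$
\sum_{i,j}|M_{ij}|\le\frac4{a(1-a)}\sum_yN_H(y)\,\pi(y)|\nabla h|(y)\le8\sum_yN_H(y)\le\frac{8S^2}k.
$$

The nuclear norm of a matrix is at most the sum of the absolute values of its entries. So the absolute values of the eigenvalues of $(M+M^\top)/2$ sum to at most $8S^2/k$. At most $k-1$ of them exceed $8S^2/k^2$.

Let $V$ consist of the vectors in $V_0$ orthogonal to the corresponding eigenvectors. It has codimension at most $2k$, and $|v^\top Mv|\le8S^2k^{-2}\|v\|_2^2$ for all $v\in V$. ∎

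## Appendix B The lower bound

**Theorem B.1.** *Let $n\ge8$, $0<\varepsilon\le1/8$ and $0<\delta<1/2$. Every $(\varepsilon,\delta)$-tester with $S$ states satisfies*

$$
S\ge\max\left\{\frac n2,\ \frac{\sqrt{n\Delta}}{200\,\varepsilon},\ \frac\Delta{8\varepsilon}\right\}.
$$

Define the compact sets

$$
\mathcal C:=\Big\{z\in[-4\varepsilon,4\varepsilon]^n:\sum_iz_i=0\Big\},\qquad
\mathcal P:=\Big\{\frac{\mathbf 1+z}n:\ z\in\mathcal C,\ \|z\|_1\ge2\varepsilon n\Big\}.
$$

Every $p\in\mathcal P$ has full support and satisfies $\mathrm{TV}(p,u)\ge\varepsilon$. Call a coordinate of $z\in\mathcal C$ *free* if $|z_i|<4\varepsilon$. If at most $n/2$ coordinates are free, then $(\mathbf 1+z)/n\in\mathcal P$.

**Lemma B.2.** *For an irreducible machine with at most $S$ states, let $\Gamma:=\Lambda(u)-\max_{p\in\mathcal P}\Lambda(p)$. Then:*

1. *$\Gamma\le7\cdot10^4\,S^2\varepsilon^2/n$;*
2. *$\Gamma\le16S\varepsilon$;*
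3. *$\Gamma\le0$ if $S\le n/2$.*

*Proof.* (1) Let $k:=\lfloor n/8\rfloor\ge n/16$ and $\lambda:=17S^2/k^2$. Let $z$ maximize

$$
\Phi(z):=\Lambda(\mathbf 1+z)+\lambda\|z\|_2^2
$$

over $\mathcal C$. Put $x:=\mathbf 1+z$, and let $V$ be the subspace given by Theorem A.1 at $x$.

Suppose that at least $2k+2$ coordinates of $z$ are free. The zero-sum vectors supported on these coordinates form a space of dimension at least $2k+1$. It therefore contains some $w\ne0$ for which $v:=(w_i/x_i)_i$ lies in $V$. Since $x_i\ge1/2$, we have $\|v\|_2\le2\|w\|_2$. Thus

$$
\frac{d^2}{d\tau^2}\Phi(z+\tau w)\Big|_{\tau=0}\ge\Big(2\lambda-\frac{32S^2}{k^2}\Big)\|w\|_2^2>0.
$$

But $z+\tau w\in\mathcal C$ for all small $\tau$ of either sign, which contradicts maximality.

So at most $2k+1\le n/2$ coordinates are free, and $x/n\in\mathcal P$. From $\Phi(z)\ge\Phi(0)$ we get

$$
\Gamma\le\lambda\|z\|_2^2\le17\cdot\frac{256S^2}{n^2}\cdot16n\varepsilon^2\le7\cdot10^4\,\frac{S^2\varepsilon^2}n.
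$$

(2) For $z\in\mathcal C$ we have $|\log(1+z_i)|\le8\varepsilon$. Apply Corollary A.5.

(3) Let $\pi$ be the stationary law under $u$. Consider the polytope of all $z\in\mathcal C$ with $\sum_iz_i\,\pi(K_i-I)=0$, which contains $0$. The coordinates of this vector equation sum to zero. So together with $\sum_iz_i=0$, there are at most $S$ independent equations.

A vertex $z$ of the polytope therefore has at most $S\le n/2$ free coordinates. Then $p:=(\mathbf 1+z)/n$ lies in $\mathcal P$ and satisfies $\pi K_p=\pi$. Hence $\Lambda(p)=\Lambda(u)$. ∎

*Proof of Theorem B.1.* A tester need not be irreducible, so we approximate it. First delete the states that cannot be reached from $s_0$ under $K_u$. This does not change $a$. Since $a(u)>0$, and $a(p)<1$ on $\mathcal P$, both accepting and rejecting states remain.

For $0<\eta<1$, modify the machine so that at each step it returns to $s_0$ with probability $\eta$, and otherwise moves as before. The new machine is irreducible. Its acceptance probability is

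$$
a_\eta(p)=\eta\sum_{t\ge0}(1-\eta)^tK_p^t(s_0,A).
$$

Cesàro convergence implies Abel convergence, so $a_\eta\to a$ pointwise as $\eta\to0$. By Corollary A.5, the functions $a_\eta$ are equicontinuous on the compact set $\mathcal P$. The convergence is therefore uniform there.

Let $\Gamma_\eta$ be the quantity in Lemma B.2 for the modified machine. Since $a(u)\ge1-\delta$, and $a\le\delta$ on $\mathcal P$, we obtain

$$
\liminf_{\eta\to0}\Gamma_\eta\ge2\Delta>0.
$$

The three parts of Lemma B.2 now give the three bounds. ∎

## Appendix C The optimal tester

**Theorem C.1.** *For $n\ge2$, $\varepsilon>0$ and $0<\delta<1/2$,*

$$
S^\star(n,\varepsilon,\delta)\le4n+\frac{14\sqrt{n\Delta}+12\Delta}\varepsilon.
$$

**Construction: paired walks.** A *walk of height $L$ and ratio $x$* is a lazy nearest-neighbor walk on the integers, started at $0$ and stopped at $\pm L$. Its upward step probability is $x$ times its downward step probability, which is positive. It has finite mean duration. By the gambler's ruin formula, it stops at $+L$ with probability $x^L/(1+x^L)$.

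A *check* runs two such walks in succession. It passes if the first stops at $+L$ and the second at $-L$, and it fails as soon as either stops at the wrong end. A check uses $2(2L-1)$ states and passes with probability

$$
\psi_L(x):=\frac{x^L}{(1+x^L)^2}\le\psi_L(1)=\frac14.
$$

A *round* runs a fixed list of checks in order. It fails at the first failed check, and passes if there is none.

For $m\ge1$, define

$$
L(m,\varepsilon):=\left\lceil\frac2\varepsilon\left(\frac{3\Delta}{2m}+\sqrt{\frac{3\Delta}m}\right)\right\rceil .
$$

Then

$$
4mL(m,\varepsilon)\le4m+\frac{14\sqrt{m\Delta}+12\Delta}\varepsilon. \tag{C.1}
$$

**Claim C.2.** *Let $x_1,\dots,x_m\ge0$ satisfy $\frac1m\sum_i|\log x_i|\ge\varepsilon$, and let $L=L(m,\varepsilon)$. Then $\prod_i\psi_L(x_i)\le4^{-m}e^{-3\Delta}$.*

*Proof.* The product is zero if some $x_i=0$. Otherwise $4\psi_L(x_i)=\cosh^{-2}(\frac L2\log x_i)$. The function $\log\cosh$ is even, convex, and increasing on $[0,\infty)$. So Jensen's inequality gives

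$$
\prod_i4\psi_L(x_i)\le\cosh^{-2m}(L\varepsilon/2).
$$

For $y\ge0$ we have $\operatorname{arccosh}(e^y)=y+\log(1+\sqrt{1-e^{-2y}})\le y+\sqrt{2y}$. Taking $y=3\Delta/(2m)$ shows that $\cosh(L\varepsilon/2)\ge e^{3\Delta/(2m)}$. ∎

**Claim C.3.** *Suppose that a round uses $N$ states and has finite mean duration under every input distribution. Suppose also that:*

- *under the null hypothesis, it passes with a fixed probability $R_0\in(0,1)$ and has uniformly bounded mean duration;*
- *under every alternative, it passes with probability at most $R_0e^{-3\Delta}$.*

*Then there is a machine with $N+2$ states and long-run error at most $\delta$ under both hypotheses.*

*Proof.* Let $\alpha:=e^{2\Delta}(1-R_0)/R_0$, and let $\beta$ be large. After a pass, the machine enters its only accepting state and stays there for a geometric time of mean $\alpha\beta$. After a failure, it enters another new state and stays there for a geometric time of mean $\beta$. In either case it then starts a new round.

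Let $R$ be the pass probability and $D$ the mean duration of a round. The renewal–reward theorem gives

$$
\frac a{1-a}=\frac{R\,\alpha\beta}{(1-R)\beta+D}. \tag{C.2}
$$

Under an alternative, this is at most $\alpha R/(1-R)\le e^{-\Delta}$ for every $\beta$. Under the null hypothesis, it tends uniformly to $e^{2\Delta}$ as $\beta\to\infty$. So it is at least $e^\Delta$ for large $\beta$. ∎

*Proof of Theorem C.1.* Use one check of height $L=L(n,\varepsilon)$ for each symbol $i$. Its walks flip a fair coin at each step. On heads, they move up if the current sample is $i$. On tails, they move down with probability $1/n$. Their ratio is $x_i=np_i$.

Under $u$, the round passes with probability $4^{-n}$. If $\mathrm{TV}(p,u)\ge\varepsilon$, then

$$
\frac1n\sum_i|\log x_i|\ge\frac1n\sum_i(1-x_i)_+=\mathrm{TV}(p,u)\ge\varepsilon.
$$

Claims C.2 and C.3 give a tester with $2n(2L-1)+2\le4nL$ states. Now apply (C.1). ∎

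## Appendix D Deterministic machines and closeness testing

### D.1 Removing the randomness

**Proposition D.1.** *For $n\ge2$, $\varepsilon>0$ and $0<\delta<1/2$, there is a deterministic $(\varepsilon,\delta)$-tester with $O((n+\sqrt n/\varepsilon)/\delta)$ states.*

*Proof.* Set

$$
m:=n-1,\quad L:=\left\lceil\frac{12}\delta\max\Big\{1,\frac2{\varepsilon\sqrt n}\Big\}\right\rceil,\quad \ell:=\lceil\log_2(n^2L^2)\rceil,\quad b:=\lceil\log_2(4/\delta)\rceil.
$$

A round has one check of height $L$ for each $i\in\{2,\dots,n\}$. Its walks move up on symbol $i$ and down on symbol $1$.

We replace the geometric holding times by delays driven by von Neumann's fair bits [vN51]. Ignore all symbols other than $1$ and $2$, and read the rest in pairs. The pairs $12$ and $21$ produce the bits $1$ and $0$, and equal pairs are discarded. A *delay of length $j$* waits for $j$ consecutive ones, and uses $3j$ states.

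A failed round is followed by a delay of length $\ell$, and a passed round by a delay of length $\ell+2m+b$. A new round then starts. Only the states of the longer delay accept. The machine has $O(nL)$ states.

If some $p_i$ is zero, then no round ever passes, so $a(p)=0$. Assume now that $p$ has full support, and let $\mu\ge1$ be the mean time to produce a bit. By Wald's identity, a delay of length $j\ge1$ has mean $\mu(2^{j+1}-2)\in[\mu2^j,\mu2^{j+1}]$. The odds are given by (C.2), with the two mean delays in place of $\alpha\beta$ and $\beta$.

Under $u$, each walk has mean duration $nL^2/2$, so $D\le n^2L^2\le2^\ell$. Hence

$$
\frac a{1-a}\ge\frac{4^{-m}\mu\,2^{\ell+2m+b}}{\mu2^{\ell+1}+2^\ell}\ge\frac{2^b}3\ge\frac1\delta,
$$

and $a(u)\ge1-\delta$.

Suppose next that $\mathrm{TV}(p,u)\ge\varepsilon$. Put $\theta_i:=\log(p_i/p_1)$ and $y_i:=e^{\theta_i}/n$. Since $p=y/\|y\|_1$, we have $\|p-y\|_1=|1-\|y\|_1|\le\|y-u\|_1$. If $\|\theta\|_2\le1$, it follows that

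$$
\varepsilon\le\|y-u\|_1\le\frac2n\|\theta\|_1\le\frac{2\|\theta\|_2}{\sqrt n}.
$$

So in every case $\|\theta\|_2\ge\min\{1,\varepsilon\sqrt n/2\}$, and $L\|\theta\|_2\ge12/\delta$. Using $\cosh^2t\ge1+t^2$,

$$
R=4^{-m}\prod_{i\ge2}\cosh^{-2}(L\theta_i/2)\le\frac{4^{-m}}{L^2\|\theta\|_2^2/4}\le4^{-m}\frac{\delta^2}{36}.
$$

Finally, $1-R\ge3/4$ and $2^b\le8/\delta$. Therefore

$$
a(p)\le\frac a{1-a}\le\frac43\cdot\frac{\delta^2}{36}\cdot2^{b+1}<\delta.\qquad∎
$$

### D.2 Two unknown distributions

In closeness testing, the machine reads an independent pair $(X,Y)\sim p\otimes q$ at each step. It must distinguish $p=q$ from $\mathrm{TV}(p,q)\ge\varepsilon$. Generating $Y\sim u$ internally turns such a machine into a uniformity tester with the same states, so Theorem B.1 applies to it.

**Proposition D.2.** *For fixed $\delta\in(0,1/2)$, there is a closeness tester with $O(n+\sqrt n/\varepsilon)$ states and long-run error at most $\delta$.*

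Discrepancies on light symbols can be detected as before. There are few heavy symbols, so we compress the alphabet while preserving their discrepancies, and recurse.

We use the following theorem of [BGI+08]. Suppose that a bipartite graph has left degree $d$, and that each set of $j\le k$ left vertices has at least $(1-\gamma)dj$ neighbors. Let $W$ be its left-to-right adjacency matrix divided by $d$. Then $\|wW\|_1\ge(1-2\gamma)\|w\|_1$ for every $w$ with at most $k$ nonzero entries.

For $\gamma=1/4$ and $m\ge2k$ left vertices, the standard random construction gives such graphs with $O(k\log(m/k))$ right vertices. Taking $k=\lfloor cm\rfloor$ for a small constant $c$ yields the following.

**Lemma D.3.** *There is an absolute constant $c\in(0,1)$ with the following property. For each $m\ge1/c$, there is a stochastic matrix $W$ from $[m]$ to an alphabet of size at most $m/256$, such that $\|wW\|_1\ge\frac12\|w\|_1$ whenever $w$ has at most $cm$ nonzero entries.*

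*Proof of Proposition D.2.* Starting from $n_0=n$, apply Lemma D.3 repeatedly until the alphabet has size $n_J<1/c$. The successive sizes satisfy $n_j\le256^{-j}n$. Let $p^j,q^j$ be the images of $p,q$ after $j$ of these maps. Put

$$
w^j:=p^j-q^j,\qquad x^j_i:=\frac{p_i^j+1/n_j}{q_i^j+1/n_j},\qquad\varepsilon_j:=\frac{c\,\varepsilon}{6\cdot8^j}.
$$

We claim that if $\mathrm{TV}(p,q)\ge\varepsilon$, then

$$
\frac1{n_j}\sum_i|\log x_i^j|\ge\varepsilon_j\qquad\text{for some }j\le J. \tag{D.1}
$$

Call a symbol $i$ *heavy* at level $j$ if $p_i^j+q_i^j>2/(cn_j)$, and *light* otherwise. Fewer than $cn_j$ symbols are heavy. In particular, none are heavy at level $J$.

Let $j$ be the first level at which the light symbols carry at least a quarter of $\|w^j\|_1$. Stochastic matrices do not increase the $\ell_1$ norm, so at each level $l<j$,

$$
\|w^{l+1}\|_1\ge\Big(\frac12\cdot\frac34-\frac14\Big)\|w^l\|_1=\frac18\|w^l\|_1.
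$$

Since $\|w^0\|_1\ge2\varepsilon$, the sum of $|w_i^j|$ over the light symbols is at least $\varepsilon8^{-j}/2$. For each light symbol,

$$
|\log x_i^j|\ge\frac{|w_i^j|}{\max\{p_i^j,q_i^j\}+1/n_j}\ge\frac{cn_j}3|w_i^j|.
$$

Summing over the light symbols proves (D.1).

The round has one check of height $L_j:=L(n_j,\varepsilon_j)$ for each $j\le J$ and $i\in[n_j]$. Its walks move up with probability $(p_i^j+1/n_j)/4$ and down with probability $(q_i^j+1/n_j)/4$. This needs no extra states. Within one randomized transition, the machine can pass $X$ or $Y$ through the first $j$ maps and compare the result with $i$.

If $p=q$, the round passes with probability $R_0:=4^{-\sum_jn_j}$. Each walk at level $j$ then has mean duration at most $2n_jL_j^2$. If $\mathrm{TV}(p,q)\ge\varepsilon$, then (D.1), Claim C.2 and the bound $\psi_L\le1/4$ show that the round passes with probability at most $R_0e^{-3\Delta}$.

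Claim C.3 therefore gives a tester. By (C.1), for fixed $\delta$ its number of states is at most a constant times

$$
\sum_{j\le J}\Big(n_j+\frac{8^j\sqrt{n_j}}\varepsilon\Big)\le\sum_{j\ge0}\Big(\frac n{256^j}+\frac{\sqrt n}{2^j\varepsilon}\Big)\lesssim n+\frac{\sqrt n}\varepsilon.\qquad∎
$$
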